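# A Short Proof of the Generalization Bound for Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kabkab, Hand, and Chellappa showed that a training set of size polynomial in the depth guarantees generalization for a Convolutional Neural Network (CNN) with tanh, rectification, pooling, and normalization sublayers. Their proof invokes the Karpinski–Macintyre theorem, which rests on topological estimates of Warren and Khovanskiĭ. We give a direct proof of the same guarantee. It counts no connected components and needs no case analysis of the nonsmooth operations. Apart from undergraduate mathematics, it uses only Sard's theorem and Hoeffding's inequality.**

## I. Introduction

A CNN is fitted on finitely many examples and then trusted on new ones. How many examples justify this trust? Kabkab, Hand, and Chellappa [1, Theorem 1] proved that, for layers of bounded size, a constant times $d^4$ examples suffice, where $d$ is the convolutional depth. The guarantee holds for every distribution and every training algorithm, with no bound on the weights. The difficulty is to count the labelings that such a network can produce on a finite set.

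Counts of this kind were obtained for threshold networks in [2] and for arithmetic programs in [3]. The tanh nonlinearity is harder, and was handled by Karpinski and Macintyre [4]. Their result is the one used in [1], in the form surveyed in [5]. The simplest proof we know is the textbook one [6, Chapters 7–8]. It combines Warren's analysis of arrangements [7] with bounds on connected components derived from Khovanskiĭ's theorem [8]. Lotz and Natarajan [9] recently gave a self-contained account of that theorem, and recent work on transformers still follows this route [10].

In this paper, we prove the theorem of [1] without quoting any of these results. The count takes three steps:

1. On finitely many inputs, the network can be replaced by one smooth circuit.
2. Each labeling is represented by a nearest point, which solves a Lagrange system involving no more examples than there are parameters.
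3. The equations of this system can be exchanged, one at a time, for polynomial equations. Each exchange moves the solutions along a flow that keeps them on separate trajectories.

Several ingredients are borrowed. Exchanging an equation for a Jacobian, on an auxiliary sphere, is Khovanskiĭ's idea [8], [9]. Giving each gate its own variable comes from [4], [6]. Representing sign conditions by critical points is standard in real algebraic geometry (see, e.g., [11]), and smooth simulation of gates on finite sets is familiar from lower bounds [12]. Our contribution is the short route through these ideas, including the use of the *squared* Jacobian in step 3.

Section II describes the networks, section III contains the complete proof, and section IV compares it with the earlier one.

## II. Network architecture

We use the model of [1], with $d$ convolutional layers followed by a fixed fully connected part. Layer $l$ receives $n_1^l$ maps $\mathbf x_i$ of size $n_2^l\times n_3^l$ and applies four sublayers:

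(i) *Filter bank.* It computes $m_1^l$ maps $a_j\tanh(\sum_i k_{ij}*\mathbf x_i)$. The scalars $a_j$ and the $f_1^l\times f_2^l$ filters $k_{ij}$ are trainable. The maps have size $m_2^l\times m_3^l$, where $m_2^l=n_2^l-f_1^l+1$ and $m_3^l=n_3^l-f_2^l+1$.

(ii) *Rectification.* Each entry $y$ becomes $\max\{0,y\}$.

(iii) *Pooling.* Each $p^l\times p^l$ window is replaced by its maximum or its average.

(iv) *Normalization.* With a fixed $g^l\times g^l$ Gaussian window $\omega$, it forms
$$v_{ijk}=y_{ijk}-\sum_{i',a,b}\omega_{ab}\,y_{i',j+a,k+b},\qquad \sigma_{jk}=\sum_{i',a,b}\omega_{ab}\,v_{i',j+a,k+b}^2,$$
and outputs $v_{ijk}/\max\{\mu,\sigma_{jk}\}$, where $\mu$ is the mean of the $\sigma_{jk}$.

The whole network is a fixed sequence of *operations*
$$u+v,\quad u-v,\quad uv,\quad u/v,\quad e^u,\quad \tanh u,\quad \max\{u,v\},\quad 1(u>0), \tag{1}$$
applied to inputs, parameters, constants, and earlier results. Its output lies in $\{0,1\}$. We set $u/0=0$, so that it is defined everywhere. As in [1], let
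$$q(d)=\sum_{l=1}^d m_1^lm_2^lm_3^l\left(n_1^ln_2^ln_3^l+m_1^l(g^l)^2+(p^l)^2\right).$$
Layer $l$ uses at most $2n_1^ln_2^ln_3^l+5m_1^l(g^l)^2+(p^l)^2+6$ operations per filter bank output. The convolutional layers therefore use at most $5q(d)$ operations.

Other activation functions are allowed if they can be computed with a bounded number of operations (1) and conditional jumps. One evaluates both branches of each jump and selects with $1(u>0)$, which changes only the constants.

## III. Relationship between depth and generalization performance

### A. Problem formulation

Let $\mathcal C^d$ be the set of networks obtained by varying the parameters, and let $\mathcal H^d=\{h_c:c\in\mathcal C^d\}$ be their Boolean functions. Let $\Pi(n)$ be the largest number of labelings that $\mathcal H^d$ induces on $n$ inputs.

The training set $S$ consists of independent draws from $\mathcal D_S$, labeled by an arbitrary measurable target $h^*$. We write $\hat e_S(c)$ for the fraction of $S$ that $c$ misclassifies. We write $e_S(c)$ and $e_T(c)$ for its error probabilities under $\mathcal D_S$ and under the testing distribution $\mathcal D_T$.

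Suppose the network has $t\ge1$ parameters and $p\ge 1$ operations. The argument in [1] obtains the VC dimension bound $O(t^2p^2)$ and writes it as $\alpha(d\,q(d))^2$. Thus $\alpha$ absorbs the number of parameters per layer and the size of the fully connected part. We use $\alpha$ in the same sense, and all we require is
$$\alpha\,(d\,q(d))^2\ \ge\ (108\,tp)^2. \tag{2}$$
For an explicit value, let $w$ bound the number of parameters in each convolutional layer, and the numbers of parameters and operations in the fully connected part. Then $t\le 2wd$ and $p\le 6w\,q(d)$, so $\alpha=(36w)^4$ works at every depth.

We quote two standard facts. Throughout, smooth means $C^\infty$.

- *Sard's theorem* [13]. If $F:\mathbb R^N\to\mathbb R^M$ is smooth, then almost every $y$ is a *regular value*: $DF$ has rank $M$ at every point of $F^{-1}(y)$.
- *Hoeffding's inequality* [14]. For independent uniform signs, $x>0$, and real $\xi_i$ not all zero, $\Pr[\sum\pm\xi_i\ge x]\le\exp(-x^2/(2\sum\xi_i^2))$.

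### B. Counting the labelings

For a smooth map $G:\mathbb R^N\to\mathbb R^N$, a solution of $G(x)=y$ is *regular* if $\det DG(x)\ne0$. Let $\nu(G)$ be the supremum over $y$ of the number of regular solutions. By the inverse function theorem, any finite set of regular solutions *persists*: it moves continuously when $y$ changes slightly.

We start with a form of Bézout's inequality. The dimension count that proves it is classical (compare [15]).

**Lemma 1** *If the components of $G$ are polynomials of degree at most $\Delta\ge1$, then $\nu(G)\le\Delta^N$.*

*Proof:* Suppose $G=y$ has $r>\Delta^N$ regular solutions, and choose a linear form $\ell$ with distinct values on them. Consider the products $G_1^{a_1}\cdots G_N^{a_N}\ell^j$ with $\sum a_i\le k$ and $0\le j<r$. As $k\to\infty$, their number is asymptotic to $rk^N/N!$. They lie in the space of polynomials of degree at most $k\Delta+r$, whose dimension is asymptotic to $\Delta^Nk^N/N!$. Hence $R(G,\ell)\equiv0$ for a nonzero polynomial $R$ of degree less than $r$ in its last variable.

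By persistence, $R(y',\cdot)$ has $r$ distinct roots, and so vanishes identically, for all $y'$ near $y$. This forces $R=0$, a contradiction. ■

Say that a smooth function $g$ has *type $k$* if $\nabla g=\rho P$, where $\rho$ is a positive smooth function and $P$ is a vector of polynomials of degree at most $k$. A polynomial of degree at most $k+1$ has type $k$. The function $(u,z)\mapsto ze^{-u}$ has type 1, because its gradient is $e^{-u}(-z,1)$.

**Lemma 2** *Let $L\ge\max\{N,3\}$ be an integer. If every component of $G:\mathbb R^N\to\mathbb R^N$ has type $L$, then $\nu(G)\le e^{3L^2}$.*

*Proof:* Adjoin a variable $x_0$ and a component $G_0=x_0^2+x_1^2+\dots+x_N^2$. This does not decrease $\nu$, since finitely many regular solutions lift to regular solutions with $x_0>0$ on a large sphere. From now on $G$ denotes the enlarged map.

Write $\nabla G_i=\rho_iP_i$, and let $J$ be the determinant with rows $P_0,\dots,P_N$. It is a polynomial, and it is nonzero exactly where $DG$ is invertible. We claim that *replacing a component $G_k$, $k\ge1$, by $J^2$ does not decrease $\nu$.*

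Let $C$ be the vector of cofactors of the row $P_k$, and consider the smooth vector field $X=JC/\rho_k$. Cofactor expansion gives
$$X\cdot\nabla G_k=J^2,\qquad X\cdot\nabla G_i=0\quad(i\ne k). \tag{3}$$
Each trajectory of $X$ preserves $G_0$, so it is bounded and exists for all time.

Take $r$ regular solutions of $G=y$, and choose $\eta>0$ with $J^2>\eta$ at all of them. By Sard's theorem, the new map has a regular value $y'$ with $0<y'_k<\eta$ and with $y'_i$ as close to $y_i$ as we wish for $i\neq k$. By persistence, there are $r$ points satisfying
$$G_k=y_k,\qquad G_i=y_i'\quad(i\ne k),\qquad J^2>\eta .$$
By (3), $G_k$ is nondecreasing along trajectories and has positive derivative at these points. Since it has the same value at all of them, they lie on $r$ different, hence disjoint, trajectories.

On each of these trajectories $G_k$ is bounded, so its derivative $J^2$ takes arbitrarily small values. Therefore $J^2$ takes the value $y'_k$ somewhere on each. The other components stay constant, so $y'$ has at least $r$ preimages under the new map. This proves the claim.

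Apply the claim for $k=1,\dots,N$, recomputing $J$ each time. The sum of the types starts at no more than $L^2+1\le3^L$. The degree of $J$ is at most the current sum, so each replacement at most triples the sum. We end with $N+1$ polynomials of degree at most $3^N3^L\le9^L$. Lemma 1 gives $\nu(G)\le9^{L(L+1)}\le e^{3L^2}$. ■

A *smooth circuit* in $\theta\in\mathbb R^t$ is a sequence of gates
$$u+v,\qquad uv,\qquad e^u,\qquad \psi(u)=1/(1+u^2),$$
whose arguments are real constants, coordinates of $\theta$, or earlier gates. Its output is the last gate.

**Lemma 3** *Let $f_1,\dots,f_n:\mathbb R^t\to\mathbb R$ be computed by smooth circuits with at most $s$ gates each, and put $L=3ts$. Then $(\operatorname{sign}f_1,\dots,\operatorname{sign}f_n)$ takes at most $(2n+1)^te^{3L^2}$ values in $\{-1,1\}^n$.*

*Proof:* List the functions $\pm f_i$ as $\phi_1,\dots,\phi_{2n}$. For each sign vector that occurs, choose a point where it occurs, and record it as the set $A$ of indices with $\phi_i>0$ there. Let $\eta>0$ be smaller than all of these finitely many positive values.

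For $B\subseteq\{1,\dots,2n\}$, write $\phi_B=(\phi_i)_{i\in B}$ and define a map of $\mathbb R^t\times\mathbb R^B$ to itself by
$$\Phi_B(\theta,\lambda)=\Big(\theta-\sum_{i\in B}\lambda_i\nabla\phi_i(\theta),\ \ \phi_B(\theta)\Big).$$
By Sard's theorem, we can choose $a\in\mathbb R^t$ and $b\in(0,\eta)^{2n}$ so that, for every $B$, the vector $b_B$ is a regular value of $\phi_B$ and $(a,b_B)$ is a regular value of $\Phi_B$.

The sets $K_A=\{\theta:\phi_i(\theta)\ge b_i\text{ for all }i\in A\}$ are closed, nonempty, and pairwise disjoint. Let $\theta_A$ be a point of $K_A$ nearest to $a$, and let $B=\{i\in A:\phi_i(\theta_A)=b_i\}$. The gradients indexed by $B$ are independent at $\theta_A$, so $|B|\le t$. The remaining constraints are strict, so $\theta_A$ locally minimizes $|\theta-a|^2$ subject to $\phi_B=b_B$. Lagrange's rule gives $\lambda$ with $\Phi_B(\theta_A,\lambda)=(a,b_B)$.

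The points $\theta_A$ are distinct, so the number of sign vectors is at most $\sum_{|B|\le t}\nu(\Phi_B)$. This sum has at most $(2n+1)^t$ terms.

To bound one term, introduce a variable $z$ for each gate of the $|B|$ circuits involved, with the corresponding equation
$$z-u-v=0,\qquad z-uv=0,\qquad ze^{-u}=1,\qquad\text{or}\qquad z(1+u^2)=1. \tag{4}$$
The differentials of the four gates are $du+dv$, $\ u\,dv+v\,du$, $\ z\,du$, and $-2uz^2du$. By induction, the partial derivatives of the $j$-th gate of a circuit are polynomials of degree at most $3j$ in $\theta$ and the gate values. Hence any system $\Phi_B=y$ can be written as (4) together with polynomial equations of degree at most $3s+1$. This is a square system in at most $t(s+2)\le L$ unknowns, and all its left sides have type $L$.

Regular solutions stay regular. Indeed, the Jacobian of (4) in the gate variables is triangular with nonzero diagonal, and eliminating these variables from the linearized system leaves $D\Phi_B$, by the chain rule. Lemma 2 now gives $\nu(\Phi_B)\le e^{3L^2}$. ■

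We now return to the network.

**Lemma 4** *With $L=27tp$, we have $\Pi(n)\le(2n+1)^te^{3L^2}$ for every $n$.*

*Proof:* Each operation in (1) is a pointwise limit of smooth circuits with at most eight gates. We have $u-v=u+(-1)v$ and $\tanh u=1-2\psi(e^u)$ exactly. As the constant $\Lambda$ tends to infinity,
$$\Lambda^2uv\,\psi(\Lambda v)\to u/v,\qquad H_\Lambda(u):=\psi\big(e^{\Lambda-\Lambda^2u}\big)\to1(u>0),$$
$$v+(u-v)H_\Lambda(u-v)\to\max\{u,v\}.$$
These limits hold for all real $u,v$, including ties and zero denominators.

Fix $n$ inputs, and choose one parameter vector for each labeling of them that occurs. Replace the operations by smooth circuits *from the last to the first*. We maintain that, on the finitely many pairs of an input and a chosen parameter vector, the output differs from the original label by less than $1/2$.

When an operation is replaced, its arguments are still exact. Everything after it is already smooth, so the output depends continuously on its result. A large enough $\Lambda$ therefore preserves the condition.

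Finally, subtract $1/2$ from the output. Each of the $n$ inputs now gives a smooth circuit in the parameters with at most $9p$ gates. Every labeling appears as a sign vector of these circuits, and Lemma 3 applies. ■

At $n=8L^2$, Lemma 4 gives $\ln\Pi(n)\le L\ln(16L^2+1)+3L^2\le4L^2<n\ln2$, since $L\ge27$. Hence $\mathrm{VCdim}(\mathcal H^d)<8L^2\le\alpha(d\,q(d))^2$. This recovers [1, Lemma 1], although we will not need it.

### C. Same training and testing distribution

We can now prove the main theorem of [1]. What remains is the usual symmetrization argument [16], [17], which we include for completeness.

**Theorem 1** *Let $\mathcal D_T=\mathcal D_S$, and let $\alpha$ satisfy (2). Let $0<\delta<1$, $\epsilon>0$, and $0<\gamma\le1$. Suppose that*
$$|S|\ge\frac{8}{\gamma^2\epsilon}\max\left\{\ln\frac8\delta,\ 2\alpha(d\,q(d))^2\ln\frac{16}{\gamma^2\epsilon}\right\}. \tag{5}$$
*Then, with probability at least $1-\delta$, every $c\in\mathcal C^d$ satisfies either*

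*(i) $\hat e_S(c)>(1-\gamma)\epsilon$, or*

*(ii) $e_T(c)=e_S(c)\le\epsilon$ and $\hat e_S(c)\le(1-\gamma)\epsilon$.*

*Proof:* We may assume $\epsilon<1$. Put $m=|S|$, $u=\gamma^2\epsilon m$, $L=27tp$, and $\kappa=\ln(16/(\gamma^2\epsilon))>2.7$. By (2) and (5),
$$u\ge8\ln(8/\delta),\qquad u\ge256L^2\kappa .$$
Let $E$ be the event that some $c$ has $e_S(c)>\epsilon$ and $\hat e_S(c)\le(1-\gamma)\epsilon$. We must show that $\Pr[E]\le\delta$. (Such events are projections of jointly measurable sets along $\mathbb R^t$, so they are measurable in the completed probability space.)

Draw an independent second sample $S'$ of size $m$. Let $Y_c$ and $Y_c'$ count the errors of $c$ on $S$ and $S'$. For a fixed $c$ with $e_S(c)>\epsilon$, Chebyshev's inequality gives
$$\Pr\big[Y'_c<(1-\gamma/4)\,e_S(c)\,m\big]\le\frac{16}{\gamma^2e_S(c)\,m}\le\frac{16}{u}\le\frac12 .$$
So, given $E$, with probability at least $1/2$ some $c$ has $Y_c\le(1-\gamma)\epsilon m$ and $Y_c'\ge(1-\gamma/4)\epsilon m$. The ratio $(Y'-Y)/\sqrt{Y'+Y}$ increases with $Y'$ and decreases with $Y$, so this $c$ satisfies
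$$\frac{Y_c'-Y_c}{\sqrt{Y_c'+Y_c}}\ \ge\ \frac{3\gamma\epsilon m/4}{\sqrt{2\epsilon m}}=\sqrt{\frac{9u}{32}}. \tag{6}$$

Swap the $i$-th points of $S$ and $S'$ with probability $1/2$, independently for each $i$. This preserves their joint distribution. Fix the $2m$ points and one labeling of them. Then $Y_c'+Y_c$ is unaffected by the swaps, while $Y_c'-Y_c=\sum\pm\xi_i$ with $\sum\xi_i^2\le Y_c'+Y_c$. By Hoeffding's inequality, (6) has probability at most $e^{-9u/64}$. A union bound over the labelings yields
$$\Pr[E]\le2\,\Pi(2m)\,e^{-9u/64}.$$

Lemma 4 gives $\Pi(2m)\le(5m)^Le^{3L^2}$. Write $5m=\frac{u}{128L}\cdot40L\cdot e^\kappa$, and use $\ln x\le x$ and $\ln(40L)\le L$. We obtain
$$\ln\Pi(2m)\le\frac u{128}+4L^2+L\kappa\le\frac u{128}+2L^2\kappa\le\frac u{64}.$$
Therefore $\Pr[E]\le2e^{-u/8}\le\delta$. ■

### D. Different training and testing distributions

The extension in [1, Theorem 3] follows at once. Let $\tau=2\sup_B|\Pr_{\mathcal D_S}[B]-\Pr_{\mathcal D_T}[B]|$, where $B$ ranges over measurable sets.

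**Theorem 2** *Let $0<\delta'<1$, $\epsilon'>\tau$, and $0<\gamma'\le1$, and suppose $\bar\gamma=(\gamma'\epsilon'-\tau)/(\epsilon'-\tau)$ is positive. If (5) holds with $(\delta,\epsilon,\gamma)=(\delta',\epsilon'-\tau,\bar\gamma)$, then, with probability at least $1-\delta'$, every $c$ with $\hat e_S(c)\le(1-\gamma')\epsilon'$ has $e_T(c)\le\epsilon'$.*

*Proof:* We have $\bar\gamma\le1$ and $(1-\bar\gamma)(\epsilon'-\tau)=(1-\gamma')\epsilon'$. With the stated probability, Theorem 1 gives $e_S(c)\le\epsilon'-\tau$ for all such $c$. By the definition of $\tau$, we have $e_T(c)\le e_S(c)+\tau$. ■

The condition $\bar\gamma>0$ is implicit in [1], whose proof also applies Theorem 1 with $\gamma=\bar\gamma$.

## IV. Comparison with earlier proofs

The proof in [1] is brief because it delegates the work to [5] and [17]. Written out, using [6] and [9], that work has four parts. Each is removed or shortened here.

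*1) Nonsmooth operations:* The standard proof expands the comparisons into a Boolean combination of sign conditions on exponentially many functions [6, Theorem 8.14]. Division makes these functions only partially defined. Lemma 4 uses three limits to obtain one everywhere smooth function per input.

*2) From labelings to equations:* The standard proof bounds labelings by components of the complement of an arrangement. It bounds those by components of intersections [6, Theorem 7.6], and those in turn by a consequence of Khovanskiĭ's theorem [6, Lemma 8.15]. Lemma 3 passes from a labeling to a solution of a square system by one minimization.

*3) Counting solutions:* The proof in [9] inducts on a Pfaffian chain. It uses the classification of compact one-dimensional manifolds, sign alternation at consecutive roots, and a separate degree estimate for the determinant. In Lemma 2, squaring the determinant makes $G_k$ monotone along entire trajectories. Each solution then has its own trajectory, and the shape of the curves plays no role.

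*4) From counting to learning:* The earlier route converts a count of labelings into a VC dimension bound, which [17] converts back through Sauer's lemma. We use the count directly.

There is a price. Lemma 2 is numerically cruder than Khovanskiĭ's bound, and Lemma 4 charges for every operation, whereas [4] can charge for the nonlinear units alone. Neither refinement is used in [1].

## V. Conclusion

We proved the generalization theorem of [1], together with its VC dimension bound, for the full architecture and unrestricted real weights. The argument smooths the network, selects a nearest point for each labeling, and moves these points along monotone flows until they solve polynomial equations. For layers of bounded size, $q(d)=O(d)$, and (5) is the $d^4$ sample size condition of [1].
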